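# The Regular Tetrahedron Is the Worst Case for the Balance of Hyperplane Rounding in Maximum Bisection Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rounding the semidefinite relaxation of a maximum bisection problem with a random hyperplane produces an unbalanced partition. Halperin and Zwick conjectured that, once the triangle inequalities are imposed, the mean square imbalance is largest when the vectors are spread evenly over the corners of a regular tetrahedron. We prove this for every value of the rotation parameter. More generally, we show that the tetrahedron maximizes *every* odd moment of the inner product among configurations of unit vectors that have mean zero and satisfy the triangle inequalities. It is therefore also the worst case for rounding a Gaussian projection by any odd function. For hyperplane rounding without the triangle inequalities, we show that the worst case is the equilateral triangle. As an application, on all sufficiently large graphs the relaxation with triangle inequalities can be rounded to a bisection that cuts at least 0.71 times its value. This improves the bounds 0.7016 and 0.7028 known for this relaxation. It does not reach the ratios obtained from high levels of the Lasserre hierarchy.

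## 1 Introduction

Frieze and Jerrum [FJ97] were the first to adapt the MAX CUT algorithm of Goemans and Williamson [GW95] to MAX $\frac n2$-BISECTION. Their relaxation assigns unit vectors $v_1,\dots,v_n$ with $\sum_i v_i=0$ to the vertices. A random hyperplane splits the vectors into sets $S$ and $T$, and vertices are then moved until the sets have the same size. The cost of the last step is controlled by an estimate of the form
$$E[\,|S||T|\,]\ \ge\ \gamma\cdot\frac{n^2}{4}.$$
They proved it with $\gamma=0.878$ and obtained a ratio of 0.651. Ye [Ye01] reached 0.699 by multiplying the inner products by a parameter $\rho<1$ before rounding, an operation known as outward rotation [Zwi99].

Halperin and Zwick [HZ01] built a common framework for the maximum bisection problems of undirected and directed graphs. The same function $\gamma(\rho)$ enters the analysis of all of them. Using Turán's theorem, they showed that the triangle inequalities allow a larger $\gamma(\rho)$, and obtained 0.7016 for MAX $\frac n2$-BISECTION. On numerical evidence, they conjectured that the best possible choice is
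$$\gamma_4(\rho)=\frac1{2\pi}\Big(\arccos\rho+3\arccos\big(-\tfrac\rho3\big)\Big),$$
the value given by a regular tetrahedron. They also observed that the question is closely tied to the performance of hyperplane rounding with triangle inequalities on complete graphs. Feige and Langberg [FL06] later reached 0.7028 using more general rounding functions.

We prove the conjecture. It follows from a stronger statement, in which the tetrahedron is extremal for each odd moment separately. The tetrahedron is a mixture of actual bisections, so no further valid constraints can improve $\gamma(\rho)$. For this purpose, one family of inequalities on triples is as strong as an exact description of the convex hull of all bisections. We also find the best possible $\gamma(\rho)$ in the absence of the triangle inequalities, which determines exactly how much they contribute.

Our results concern the basic relaxation. Raghavendra and Tan [RT12] and Austrin, Benabbas and Georgiou [ABG16] first condition a solution from a high level of the Lasserre hierarchy, and obtain ratios of 0.85 and 0.8776. We do not improve these ratios.

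## 2 Centered Configurations

A *configuration* is a finite list of unit vectors $v_1,\dots,v_n$, in any dimension, with positive weights $\pi_1,\dots,\pi_n$ that sum to 1. It is *centered* if $\sum_i\pi_iv_i=0$. It satisfies the *triangle inequalities* if
$$v_i\cdot v_j+v_i\cdot v_k+v_j\cdot v_k\ \ge\ -1\qquad\text{for all } i,j,k. \tag{1}$$
Inequality (1) holds automatically when two indices coincide. The relaxation of [HZ01] also contains the versions of (1) with changed signs, but we shall not need them.

Throughout, $t=x\cdot y$, where $x$ and $y$ are drawn independently from the configuration according to the weights. For a centered configuration, $E[t]=0$. Two examples play a special role:

* The *tetrahedron* consists of four vectors of weight $\frac14$ with pairwise inner products $-\frac13$. It satisfies (1).
* The *equilateral triangle* consists of three vectors of weight $\frac13$ with pairwise inner products $-\frac12$. It violates (1).

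A solution of the bisection relaxation is a centered configuration with equal weights. Hyperplane rounding with rotation parameter $0\le\rho\le1$ separates two distinct vertices $i,j$ with probability $\frac1\pi\arccos(\rho\, v_i\cdot v_j)$. Summing over the pairs gives
$$\frac4{n^2}\,E[\,|S||T|\,]\ =\ \frac2\pi\,E[\arccos(\rho t)]-\frac{2\arccos\rho}{\pi n}. \tag{2}$$
The left-hand side equals $1-E[B^2]$, where $B=(|S|-|T|)/n$ is the *imbalance*. Our task is thus to minimize $E[\arccos(\rho t)]$, or equivalently to maximize $E[\arcsin(\rho t)]$. Table 1 lists some of the resulting constants.

| quantity | our result | previous lower bound |
|---|---|---|
| $\gamma(1)$, without triangle inequalities | $8/9$, exact | 0.878 [FJ97] |
| $\gamma(1)$, with triangle inequalities | $0.9122\ldots$, exact | 0.8835 [HZ01] |
| MAX $\frac n2$-BISECTION, by rounding the relaxation with triangle inequalities | at least 0.71 | 0.7016 [HZ01], 0.7028 [FL06] |

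**Table 1.** Constants for the basic relaxation, for large $n$.

## 3 Techniques Used in the Proofs

### 3.1 Averaging over triples

Centering lets us write an average over pairs as a weighted average over triples. We look for functions whose weighted sum is nonnegative on every triple that satisfies (1). This takes the place of Turán's theorem, which only counts the inner products below $-\frac13$.

Three-point bounds for spherical configurations were developed by Bachoc and Vallentin [BV08], and for energy problems by Cohn and Woo [CW12]. Our bound is of this general kind, but its certificate is explicit and elementary.

### 3.2 Reducing to piecewise linear functions

We handle all odd powers together. After subtracting a tangent line, each of them lies below a nonnegative combination of piecewise linear functions, with equality at $-\frac13$ and at $1$. The aim of showing that one configuration is optimal for a whole cone of functions follows Cohn and Kumar [CK07]. So does the use of Hermite interpolation in Appendix A.

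## 4 A Three-Point Inequality

Let $x_1,x_2,x_3$ be unit vectors. For $\{i,j,k\}=\{1,2,3\}$, define
$$t_i=x_j\cdot x_k,\qquad u_i=\frac{1+t_i}2,\qquad d_i=1-u_i,\qquad p_i=\frac{1+t_i-t_j-t_k}4,\qquad w_i=p_id_i.$$
Also let $p_0=(1+t_1+t_2+t_3)/4$. Then
$$p_0+p_1+p_2+p_3=1,\qquad u_i=p_0+p_i,\qquad d_i=p_j+p_k. \tag{3}$$
Inequality (1) says that $p_0\ge0$. The other $p_i$ may be negative.

**Lemma 1.** *Let $x_1,x_2,x_3$ be drawn independently from a centered configuration, and let $u=(1+t)/2$. For every function $m:[0,1]\to\mathbb R$,*
$$E\Big[\sum_{i=1}^3w_i\,m(u_i)\Big]=\frac32\,E[\,u(1-u)\,m(u)\,].$$

*Proof.* Condition on $x_j$ and $x_k$. This fixes $u_i$ and $d_i$. Since $E[x_i]=0$, both $t_j$ and $t_k$ have conditional mean zero. Hence the conditional mean of $p_i$ is $u_i/2$. $\square$

We next record the properties of the weights $w_i$. Number the vectors so that $u_1\le u_2\le u_3$. Then $p_1\le p_2\le p_3$. As $p_1+p_2=d_3\ge0$, both $p_2$ and $p_3$ are nonnegative.

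**Lemma 2.** *With this numbering, any three unit vectors satisfy the following.*

(i) $w_1+w_2+w_3\ge0$.

(ii) *If $p_1\ge0$, then $0\le w_1\le w_2\le w_3$.*

(iii) *If $p_1<0$, then $w_1\le0\le w_3$, $\;w_1+w_2\le w_3$, and $u_3>1-u_2$.*

*Proof.* We have $p_i=(d_j+d_k-d_i)/2$, and so
$$2(w_1+w_2+w_3)=2(d_1d_2+d_1d_3+d_2d_3)-(d_1^2+d_2^2+d_3^2).$$
The $d_i$ are the squared side lengths of the triangle with corners $x_1/2$, $x_2/2$, $x_3/2$. By Heron's formula, the right-hand side is 16 times its squared area. This proves (i).

Part (ii) follows from $w_2-w_1=p_3(p_2-p_1)$ and $w_3-w_2=p_1(p_3-p_2)$.

In (iii), the signs of $w_1$ and $w_3$ are immediate, and $w_3-w_1-w_2=-2p_1p_2\ge0$. Finally, $p_1<0$ means that $d_2+d_3<d_1\le1$, which gives $u_3>1-u_2$. $\square$

Consider the function
$$q(u)=\frac{u-\frac13}{u(1-u)}=\frac2{3(1-u)}-\frac1{3u}.$$
It is increasing on $(0,1)$, and we set $q(0)=-\infty$ and $q(1)=+\infty$. For $\lambda>0$, truncate it as follows:
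$$m_\lambda(u)=\max\{-\lambda,\ \min\{q(u),\,2\lambda\}\}.$$

**Lemma 3.** *If $p_0\ge0$, then $\sum_{i=1}^3w_i\,m_\lambda(u_i)\ge0$ for every $\lambda>0$.*

*Proof.* Write $m_i=m_\lambda(u_i)$, so that $m_1\le m_2\le m_3$. There are three cases.

*Case 1: $p_1\ge0$ and $m_3=2\lambda$.* By Lemma 2(ii), the sum is at least $\lambda(2w_3-w_1-w_2)\ge0$.

*Case 2: $p_1\ge0$ and $m_3<2\lambda$.* Here $u_i<1$, $w_i\ge0$ and $m_i\ge q(u_i)$ for each $i$. If $u_i>0$, then (3) gives
$$w_im_i\ \ge\ w_i\,q(u_i)\ =\ p_i-\frac{p_i}{3u_i}\ =\ p_i-\frac13+\frac{p_0}{3u_i}\ \ge\ p_i-\frac{1-p_0}3.$$
If $u_i=0$, then $p_0=p_i=w_i=0$, and $w_im_i\ge p_i-\frac{1-p_0}3$ still holds. By (3), these three lower bounds sum to zero.

*Case 3: $p_1<0$.* Since $w_1\le0$ and $m_1\le m_2$, the sum is at least
$$(w_1+w_2)\,m_2+w_3\,m_3.$$
If $m_2\ge0$, this is at least $(w_1+w_2+w_3)m_2$, which is nonnegative by Lemma 2(i).

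If $m_2<0$, it is at least $w_3(m_2+m_3)$, by Lemma 2(iii). Now $0<u_2<\frac13$, and $q(u)+q(1-u)=\frac1{3u(1-u)}>0$ on $(0,1)$. Therefore
$$m_3\ \ge\ m_\lambda(1-u_2)\ \ge\ \min\{-q(u_2),\,\lambda\}\ =\ -m_2,$$
and the sum is again nonnegative. $\square$

## 5 The Optimality of the Tetrahedron

Write $a_+=\max\{a,0\}$. We first treat the odd piecewise linear functions
$$H_s(t)=(t-s)_+-(-t-s)_+.$$

**Lemma 4.** *For every centered configuration that satisfies (1), and every $\frac13\le s<1$,*
$$E[H_s(t)]\le\frac{1-s}4.$$

*Proof.* Let $\sigma=(1-s)/2$, so that $0<\sigma\le\frac13$, and let $\lambda=\frac1{3\sigma}-\frac12>0$. With $u=(1+t)/2$, define
$$\psi_s(u)\ =\ u-\frac13-\frac{2H_s(t)}{3(1-s)}\ =\ u-\frac13+\frac23\Big(1-\frac u\sigma\Big)_+-\frac23\Big(1-\frac{1-u}\sigma\Big)_+.$$
As $E[u]=\frac12$, the lemma is equivalent to $E[\psi_s(u)]\ge0$. Lemmas 1 and 3 give $E[u(1-u)m_\lambda(u)]\ge0$. It is therefore enough to show that
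$$\psi_s(u)\ \ge\ u(1-u)\,m_\lambda(u)\qquad\text{for }0\le u\le1. \tag{4}$$

For $u\ge\frac13$, the definition simplifies to
$$\psi_s(u)=\min\{\,u-\tfrac13,\ 2\lambda(1-u)\,\}. \tag{5}$$
The right-hand side of (4) is $\min\{u-\frac13,\,2\lambda u(1-u)\}$, so (4) holds.

For $u\le\frac13$, the right-hand side of (4) is $\max\{u-\frac13,\,-\lambda u(1-u)\}$. In this range $\psi_s(u)\ge u-\frac13$. The function $\psi_s(u)+\lambda u(1-u)$ is concave on each of the intervals $[0,\sigma]$ and $[\sigma,\frac13]$. Its values at $0$, $\sigma$ and $\frac13$ are
$$\frac13,\qquad \frac\sigma6+\frac{\sigma^2}2,\qquad\frac{2\lambda}9.$$
All three are positive, so it is positive on $[0,\frac13]$. This proves (4). $\square$

This leads to our main result.

**Theorem 1.** *Let $f:[-1,1]\to\mathbb R$ be odd and twice continuously differentiable, with $f''$ nondecreasing. Every centered configuration that satisfies (1) has*
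$$E[f(t)]\ \le\ \tfrac14f(1)+\tfrac34f(-\tfrac13).$$
*If $f''$ is strictly increasing, then equality holds only for the tetrahedron, after merging equal vectors. In particular, for every odd $k\ge1$,*
$$E[t^k]\ \le\ \frac{1-3^{1-k}}4. \tag{6}$$

*Proof.* Subtract from $f$ its tangent line at $-\frac13$. Since $f'$ is even, the difference is
$$R(t)=f(t)-f(-\tfrac13)-f'(\tfrac13)(t+\tfrac13).$$
An affine function of $t$ has the same expectation in all centered configurations, and the tetrahedron has $E[R(t)]=R(1)/4$. So we must show that $E[R(t)]\le R(1)/4$.

The function $f''$ is odd and nondecreasing. Thus $f$ is concave on $[-1,0]$ and convex on $[0,1]$, and $f'$ is convex. We use three consequences.

(a) $R(t)\le0$ for $t\le\frac13$. On $[-1,0]$ this follows from concavity. On $[-\frac13,\frac13]$ it follows from $R(-\frac13)=0$ and $R'(t)=f'(t)-f'(\frac13)\le0$.

(b) $R(t)+R(-t)=2R(0)\le0$, because $f$ is odd.

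(c) $R(1)\ge0$. Indeed, $R(1)=\int_{-1/3}^1\big(f'(t)-f'(\frac13)\big)\,dt$. The midpoint of the interval of integration is $\frac13$, so Jensen's inequality applies.

Let $F$ be the odd function that equals $R(t)_+$ on $[0,1]$. Then $R\le F$ on $[0,1]$. For $t<0$, properties (a) and (b) give $R(t)\le\min\{0,-R(-t)\}=F(t)$. Hence $R\le F$ everywhere.

On $[0,1]$ the function $F$ is convex and Lipschitz, and it vanishes on $[0,\frac13]$. Consequently $F=\int H_s\,d\nu(s)$, where $\nu$ is its second derivative, a finite nonnegative measure on $[\frac13,1)$. By Lemma 4 and (c),
$$E[R(t)]\ \le\ E[F(t)]\ \le\ \int\frac{1-s}4\,d\nu(s)\ =\ \frac{F(1)}4\ =\ \frac{R(1)}4. \tag{7}$$

Suppose now that $f''$ is strictly increasing and that equality holds in (7). Then (a) is strict except at $t=-\frac13$, and (b) and (c) are strict. Every inner product $t$ of the configuration satisfies $R(t)=F(t)$, and so is either $-\frac13$ or larger than $\frac13$.

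Since $R(1)>0$, the measure $\nu$ is nonzero. Hence Lemma 4 is tight for some $s$, which means that $E[\psi_s(u)]=0$. By (5), $\psi_s$ is nonnegative on $[\frac13,1]$ and vanishes only at the endpoints. Thus every inner product is $-\frac13$ or $1$.

If the copies of a vector $v$ have total weight $a$, centering gives $a-\frac13(1-a)=0$. So $a=\frac14$, and the configuration is the tetrahedron. $\square$

**Corollary 1 (the Halperin–Zwick conjecture).** *Let $v_1,\dots,v_n$ be unit vectors that sum to zero and satisfy (1). For every $0\le\rho\le1$, hyperplane rounding with rotation parameter $\rho$ gives*
$$\frac4{n^2}\,E[\,|S||T|\,]\ \ge\ \gamma_4(\rho)-\frac{2\arccos\rho}{\pi n}.$$
*The bound is attained when $4\mid n$, and is attained up to $O(1/n)$ for every even $n$. In both cases the example can be taken to be a mixture of bisections.*

*Proof.* The power series of $\arcsin(\rho t)$ contains only odd powers, has nonnegative coefficients, and converges uniformly on $[-1,1]$. By (6), the tetrahedron maximizes the expectation of each term. The bound now follows from (2).

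If $4\mid n$, divide the vertices into four equal groups and let $S$ be the union of two groups chosen at random. The correlations of the resulting $\pm1$ variables are 1 within a group and $-\frac13$ between groups. These are the inner products of the tetrahedron.

If $n\equiv2\pmod4$, do the same with $n-2$ vertices, and independently place the last two on opposite sides at random. This changes the right-hand side of (2) by $O(1/n)$. $\square$

For even $n$, the optimal solutions of the MAX CUT relaxation of the complete graph are exactly the feasible solutions that sum to zero. So the worst-case ratio of hyperplane rounding with triangle inequalities, on complete graphs of even order, is exactly
$$\gamma_4(1)=\frac3{2\pi}\arccos\big(-\tfrac13\big)=0.9122\ldots$$

Theorem 1 also covers the rounding procedures of [FL06]. Let $\varphi:\mathbb R\to[-1,1]$ be odd and measurable. Draw a standard Gaussian vector $g$, and put each vertex $i$ in $S$ independently with probability $(1+\varphi(g\cdot v_i))/2$.

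**Corollary 2.** *Let $4\mid n$. For every such $\varphi$, among all lists of $n$ unit vectors that sum to zero and satisfy (1), the mean square imbalance $E[B^2]$ is maximized by $n/4$ copies of the tetrahedron.*

*Proof.* Let $\hat\varphi_k$ be the coefficients of $\varphi$ in the orthonormal Hermite basis. They vanish for even $k$. For $i\ne j$, the correlation between the sides of $i$ and $j$ is $K(v_i\cdot v_j)$, where $K(t)=\sum_k\hat\varphi_k^2\,t^k$. Therefore
$$E[B^2]=E[K(t)]+\frac{1-K(1)}n,$$
and (6) applies term by term. $\square$

Without the triangle inequalities, no single configuration maximizes all the odd moments. The equilateral triangle maximizes the third moment. For high moments it is beaten by two heavy, nearly antipodal vectors together with a light third one. For hyperplane rounding, however, there is still an exact answer.

**Theorem 2.** *For every centered configuration and every $0\le\rho\le1$,*
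$$\frac2\pi\,E[\arccos(\rho t)]\ \ge\ \gamma_3(\rho):=\frac2{3\pi}\Big(\arccos\rho+2\arccos\big(-\tfrac\rho2\big)\Big).$$
*Equality holds for the equilateral triangle.*

The proof is given in Appendix A. At $\rho=1$ the theorem gives $E[B^2]\le\frac19$, and so $E[|B|]\le\frac13$. In words, when a random hyperplane through the origin splits $n$ unit vectors that sum to zero, the larger side has expected size at most $\frac23n$. The equilateral triangle attains this bound as well.

## 6 The Performance Ratio

Corollary 1 allows $\gamma_4(\rho)$ to be used, up to a term $O(1/n)$, in the analysis of each of the six problems considered in [HZ01]. We work out the case of MAX $\frac n2$-BISECTION.

Let $\omega_{ij}\ge0$ be the edge weights and let $W>0$ be their sum. The value of a vector solution is $z=\sum_{i<j}\omega_{ij}(1-v_i\cdot v_j)/2$. A random bisection shows that the optimum of the relaxation is at least $W/2$.

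**Theorem 3.** *Let $n$ be even and larger than an absolute constant. Given unit vectors that sum to zero, satisfy (1), and have value $z\ge W/2$, a bisection of weight at least $0.71z$ can be found in expected polynomial time.*

*Proof.* Round with $\rho=0.9$, and let $X$ be the weight of the resulting cut. We first show that $E[X]\ge0.8388z$, by checking that
$$\frac2\pi\arccos(0.9x)\ \ge\ 0.8388\,(1-x)\qquad\text{for }-1\le x\le1.$$
For $x\ge0$, the left-hand side is at least $\frac2\pi\arccos x\ge1-x$. For $x=-y<0$, we bound $\arcsin$ on $[0,1]$ from below by its tangent at $\frac{21}{29}$:
$$1+\frac2\pi\arcsin(0.9y)\ \ge\ 1+\frac2\pi\Big(\arctan\frac{21}{20}-\frac{21}{20}+\frac{29}{20}\cdot0.9y\Big)\ \ge\ 0.8470+0.8307y.$$
This is at least $0.8388(1+y)$ for $y\le1$.

Next, Corollary 1 gives
$$E[B^2]\ \le\ \frac{\arcsin0.9-3\arcsin0.3}{2\pi}+\frac1n\ <\ 0.03274+\frac1n.$$
Thus $E[|B|]\le0.1812$ when $n$ is large.

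Let $Y=X-0.71z(1+|B|)$. The two estimates give $E[Y]\ge10^{-4}z$. Also $Y\le W\le2z$. Hence $Y\ge0$ with probability at least $5\cdot10^{-5}$, and we repeat the rounding until this happens.

We then mend the cut as in [FJ97]. Its larger side has $(1+|B|)\frac n2$ vertices. Keep there the $\frac n2$ vertices that contribute the most to the cut, and move the others across. The resulting bisection has weight at least $X/(1+|B|)\ge0.71z$. $\square$

## 7 Concluding Remarks

We determined the worst-case mean square imbalance of hyperplane rounding for every rotation parameter, both with and without the triangle inequalities. Neither a better estimate of $E[|S||T|]$ nor additional valid constraints can improve this part of the analysis. Further progress with the basic relaxation needs something else, such as a cheaper way of mending the cut, or a direct bound on $E[|B|]$.

We have not determined the integrality ratio of the relaxation. Nor have we identified the extremal configurations for partitions into parts of unequal sizes.

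## References

[ABG16] P. Austrin, S. Benabbas, and K. Georgiou. Better balance by being biased: A 0.8776-approximation for Max Bisection. *ACM Transactions on Algorithms*, 13(1), 2016.

[BV08] C. Bachoc and F. Vallentin. New upper bounds for kissing numbers from semidefinite programming. *Journal of the AMS*, 21:909–924, 2008.

[CK07] H. Cohn and A. Kumar. Universally optimal distribution of points on spheres. *Journal of the AMS*, 20:99–148, 2007.

[CW12] H. Cohn and J. Woo. Three-point bounds for energy minimization. *Journal of the AMS*, 25:929–958, 2012.

[FJ97] A. Frieze and M. Jerrum. Improved approximation algorithms for MAX k-CUT and MAX BISECTION. *Algorithmica*, 18:67–81, 1997.

[FL06] U. Feige and M. Langberg. The RPR² rounding technique for semidefinite programs. *Journal of Algorithms*, 60:1–23, 2006.

[GW95] M.X. Goemans and D.P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42:1115–1145, 1995.

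[HZ01] E. Halperin and U. Zwick. A unified framework for obtaining improved approximation algorithms for maximum graph bisection problems. In *Proceedings of IPCO*, 2001.

[RT12] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proceedings of SODA*, pages 373–387, 2012.

[Ye01] Y. Ye. A .699-approximation algorithm for Max-Bisection. *Mathematical Programming*, 90:101–111, 2001.

[Zwi99] U. Zwick. Outward rotations: a tool for rounding solutions of semidefinite programming relaxations, with applications to MAX CUT and other problems. In *Proceedings of STOC*, pages 679–687, 1999.

## A The Function $\gamma_3(\rho)$

We prove Theorem 2. Lemmas 1 and 2 do not use (1), so they remain available.

**Lemma 5.** *Every centered configuration satisfies $E[(1-t^2)(t+\frac12)]\ge0$.*

*Proof.* By Lemma 1 with $m(u)=u-\frac14$, it suffices to show that $\sum_iw_i(u_i-\frac14)\ge0$ for any three unit vectors. Let $e_1,e_2,e_3$ be the elementary symmetric polynomials in $p_1,p_2,p_3$. By (3),
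$$\sum_{i=1}^3w_i\big(u_i-\tfrac14\big)=\sum_{i=1}^3p_id_i\big(\tfrac34-d_i\big)=\tfrac32e_2-e_1e_2-3e_3.$$

We have $2e_2=w_1+w_2+w_3\ge0$. Also $e_1=(9-\|x_1+x_2+x_3\|^2)/8$, so $0\le e_1\le\frac98$. Finally, $9e_3\le e_1e_2$. This is the AM–GM inequality when $p_1\ge0$, and otherwise $e_3\le0$. The sum is therefore at least $e_2(\frac32-\frac43e_1)\ge0$. $\square$

By continuity, we may assume that $\rho<1$. Write
$$f(t)=\arcsin(\rho t)=\sum_{k\text{ odd}}c_k\rho^kt^k.$$
The coefficients are positive, with $c_1=1$, $c_3=\frac16$, $c_5=\frac3{40}$, and
$$\sum_{k\ge7}c_k=\frac\pi2-\frac{149}{120}<\frac13.$$

We interpolate each power at the nodes $1,-\frac12,-\frac12$. Let $P(t)=(t-1)(t+\frac12)^2$, which is nonpositive on $[-1,1]$. Let $h_j$ be the complete homogeneous symmetric polynomial of degree $j$ in the three nodes. Then
$$\sum_{j\ge0}h_jx^j=\frac1{1-\frac34x^2-\frac14x^3},\qquad h_j=\frac49+\frac{3j+5}9\Big(-\frac12\Big)^j.$$
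In particular, $h_j\ge\frac49$ for even $j$, and $0\le h_j\le\frac49$ for odd $j$.

For odd $k\ge3$, Newton's interpolation formula reads
$$t^k=L_k(t)+h_{k-2}(t-1)(t+\tfrac12)+P(t)Q_k(t),\qquad Q_k(t)=\sum_{j=0}^{k-3}h_{k-3-j}\,t^j,$$
where $L_k$ is the affine function that agrees with $t^k$ at $1$ and $-\frac12$. Substitute the identity $(t-1)(t+\frac12)=-2(1-t^2)(t+\frac12)-2P(t)$ and sum over $k$. This gives
$$f(t)=L(t)-\kappa\,(1-t^2)(t+\tfrac12)+P(t)D(t). \tag{8}$$
Here $L$ is affine and agrees with $f$ at $1$ and $-\frac12$, the constant $\kappa$ is nonnegative, and
$$D(t)=\sum_{k\ge3,\ k\text{ odd}}c_k\rho^k\big(Q_k(t)-2h_{k-2}\big).$$

We claim that $D\ge0$ on $[-1,1]$. Put $a=|t|$. For $t\ge0$ we have $Q_k(t)\ge h_{k-3}\ge\frac49$. For $t\le0$, the bounds on $h_j$ give
$$Q_k(t)\ \ge\ \frac49\sum_{j=0}^{k-3}t^j\ \ge\ \frac4{9(1+a)}.$$
Since $\frac1{1+a}\ge\frac{8-4a}9$, in both cases
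$$Q_k(t)-2h_{k-2}\ \ge\ \frac4{9(1+a)}-\frac89\ \ge\ -\frac{40+16a}{81}.$$
We use this bound for $k\ge7$. For $k=3$ and $k=5$, the exact values of the left-hand side are $1$ and $\frac14+a^2$. Hence
$$D(t)\ \ge\ \rho^5\Big(\frac16+\frac3{40}\big(\tfrac14+a^2\big)-\frac{40+16a}{243}\Big)\ \ge\ \rho^5\big(0.02-0.066a+0.075a^2\big).$$
The last quadratic has a negative discriminant, which proves the claim.

Taking expectations in (8) and using Lemma 5, we obtain
$$E[f(t)]\ \le\ L(0)\ =\ \tfrac13f(1)+\tfrac23f(-\tfrac12).$$
The right-hand side is the value of $E[f(t)]$ for the equilateral triangle. As $\arccos=\frac\pi2-\arcsin$, Theorem 2 follows. $\square$
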